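# Anytime Contracts Against Every Router

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime contract makes an AI provider prefer an agreed routing policy whenever the client decides to leave. Velasevic, Saig and Mazumdar characterized the minimum-budget anytime contract when the provider has a single alternative policy. A provider with two or more models can also switch between them mid-contract, and this can defeat their likelihood-ratio contract at every budget. We remove the two-action restriction. We first extend their budget formula to arbitrary families of alternatives. Our main result then gives the exact minimum budget, and a contract attaining it, against *all* adaptive routers. It allows any target router, general signal spaces, and history-dependent exit rights up to any horizon. The contract keeps a running balance, governed by a backward recursion on three numbers. Open-ended budgets are limits of finite-horizon ones. For stationary services, a budget can be checked with two one-step programs per period, the optimum has a closed form for pass/fail signals, and we determine exactly when one contract can serve all horizons.

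## 1 Introduction

A client who buys an AI service sees the responses but not the model that produced them. Performance pay can discourage the provider from substituting a cheaper model. However, the client may cancel in reaction to what it sees, and the provider's incentives depend on when this happens. Velasevic, Saig and Mazumdar [1] therefore ask for contracts that work under every stopping rule in a given class. Their main theorem treats a provider who picks one of two routers at the outset. The cheapest contract then pays a fixed prize whenever the likelihood ratio at exit favors the agreed router.

Nothing holds the provider to two routers. It can use the cheap model once the prize looks safe, once the prize looks lost, or only on certain prompts. A contract that is to secure the agreed service must deter all of these policies under all admissible exit rules.

To illustrate, suppose a good model passes each task with probability $p$ at cost $c_H$, and a cheap model passes with probability $q<p$ at cost $c_L<c_H$. No fixed prize, however large, deters switching over two steps. Put $\Delta=(c_H-c_L)/(p-q)$. Our results show that the least budget deterring every router, under every exit rule bounded by $T$, is exactly
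$$T\Delta+(T-1)(c_H-p\Delta)^+ .$$

The general problem is harder because the provider's continuation value depends on an exit rule that it does not know. Each history carries a whole interval of values, and incentives must hold for every selection from these intervals. We show that it suffices to consider intervals of a single width at each history.

**Contributions:**

- **Arbitrary alternatives.** Theorem 1 gives the minimum budget for any family of routers and any class of integrable stopping rules. With one alternative it reduces to [1, Thm. 1].
- **Optimal contracts against every router.** Theorem 2, our main result, determines the exact budget and constructs an optimal contract when the provider can switch freely. It needs no stationarity, monotone likelihood ratio, or finiteness of the signal space. Corollary 1 extends the budget characterization to open-ended contracts.
- **Computation.** In finite settings, checking a budget takes two one-step linear programs per state (Theorem 3).
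- **Stationary services.** Theorem 4 reduces the problem to a deterministic recursion. Theorem 5 gives a necessary and sufficient condition for one contract to work at all horizons.

### 1.1 Related Work

**Statistical contracts.** The closest work is [1], whose model we use. Its theorem concerns two routers, and it examines further alternatives only numerically. For one-shot interactions, Saig, Talgam-Cohen and Rosenfeld [2] solve the two-action problem. Saig, Einav and Talgam-Cohen [3] express cost-robust budgets for many actions through a least favorable mixture. Theorem 1 adapts that duality, which in testing goes back to Kraft and Le Cam [4], and we claim no new technique for it. Chugg, Ghosh and Ramdas [5] characterize sequential contracts by e-processes when the agent's type is hidden.

**Dynamic contracting.** Holmström and Milgrom [6] observed that an agent who watches its own performance can game a step-function contract, and that this favors additive pay. Using promised utility as a state, and recursing on sets of values, is due to Spear and Srivastava [7] and Abreu, Pearce and Stacchetti [8]. The one-step programs and extreme likelihood ratios of Section 5 have counterparts in repeated games [9, 10]. We also use the performance-difference identity [11] and Snell envelopes [12].

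Recent work treats termination times written into the contract [13], limited liability with a deadline [14], and a hard budget shared by successive agents [15]. In those models the agent knows how its contract ends. To our knowledge, an exact recursion for an unknown exit rule is new.

## 2 Problem Setting

The provider has a finite set $\mathcal G$ of models, with costs $c_g\ge0$. At step $t$ a prompt $x_t\sim D$ arrives, independently of the past, and a *router* picks a model $g_t$. The router may use all earlier prompts and responses, the current prompt, and private randomness. The client observes a signal $s_t\sim\nu(\cdot\mid x_t,g_t)$ in a space $\mathcal S$. Prompt and signal spaces are standard Borel. Let $\mathcal F_t=\sigma(s_{1:t})$, with $\mathcal F_0$ trivial.

**Contracts.** A contract is a measurable map $w\ge0$ on $\mathcal S^+=\bigcup_{t\ge1}\mathcal S^t$. Its *budget* is $\sup w$, and we write $w_t=w(s_{1:t})$. Under a router $\pi$ and an $(\mathcal F_t)$-stopping time $\tau\ge1$, the provider earns
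$$U_\pi[w;\tau]=\mathbb E_\pi\Big[w_\tau-\sum_{t\le\tau}c_{g_t}\Big].$$
Fix a target router $\pi_H$, a nonempty family $\Pi$ of alternatives, and a nonempty class $\mathcal T$ of stopping times that are integrable under all these routers. A contract *implements* $\pi_H$ if
$$U_{\pi_H}[w;\tau]\ge U_\pi[w;\tau]\qquad\text{for all }\pi\in\Pi,\ \tau\in\mathcal T .$$
Let $B^\star(\Pi,\mathcal T)\in[0,\infty]$ be the infimum of the budgets of bounded implementing contracts. The problem of [1] is the case $|\Pi|=1$. We write $\Pi_{\rm all}$ for the family of all routers.

**Likelihood ratios.** Let $\mathbb P$ and $\mathbb E$ refer to $\pi_H$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. As in [1], we assume that each router under consideration has a density $M^\pi_t$ with respect to $\mathbb P$ on $\mathcal F_t$. Define
$$L^\pi_t=M^\pi_t/M^\pi_{t-1},\qquad \kappa^\pi_t=\mathbb E_\pi[c_{g_t}\mid\mathcal F_{t-1}],\qquad \kappa_t=\kappa_t^{\pi_H},\qquad d^\pi_t=\kappa_t-\kappa^\pi_t .$$
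Thus $d_t^\pi$ is the expected saving at step $t$. On $\{M^\pi_{t-1}=0\}$ we set $(L_t^\pi,d_t^\pi)=(1,0)$. Relations between random variables hold $\mathbb P$-almost surely.

**Switching.** We call $\Pi$ *switching-closed* if any step of any alternative can be used in isolation. Formally, for all $\pi\in\Pi$, $t\ge1$ and $A\in\mathcal F_{t-1}$, the family contains a router whose pair $(L_i,d_i)$ equals $(L^\pi_t,d^\pi_t)$ when $i=t$ and $A$ occurs, and equals $(1,0)$ otherwise. The family $\Pi_{\rm all}$ is switching-closed for every target (Lemma 1).

**Exit clauses.** An *exit clause* partitions the sample space, for each $t\ge0$, into three $\mathcal F_t$-events:

- on $C_t$ the contract must continue;
- on $O_t$ exit is optional;
- on $N_t$ the contract must have ended.

We require that $C_0$ is the whole space and that $N_t\subseteq N_{t+1}$. The class of the clause consists of all integrable $\tau$ with $\{\tau=t\}\cap C_t=\emptyset$ and $N_t\subseteq\{\tau\le t\}$ for every $t$. The clause has *horizon* $T$ if $N_T$ is the whole space.

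The class $\mathcal T_T$ of all stopping times bounded by $T$ is of this form. So are minimum terms, monthly cancellation, exit rights triggered by failures, and any single bounded stopping rule.

## 3 Implications of switching

In the *Bernoulli setting* there are two models $H$ and $L$. They pass with probabilities $1>p>q>0$ on every prompt and cost $c_H>c_L\ge0$. The target always serves $H$. Recall that $\Delta=(c_H-c_L)/(p-q)$. Two natural designs already fall short here.

**Failures of prize contracts.** The optimal contract of [1] takes only two values, as do its variants with other thresholds.

**Proposition 1.** *In the Bernoulli setting with $T\ge2$, no contract taking at most two values implements $\pi_H$ against $(\Pi_{\rm all},\mathcal T_T)$.*

Proof in Appendix A. This is the gaming effect of [6].

**Failures of neutral contracts.** One could instead make exit irrelevant to an honest provider. Call $w$ *neutral* if $U_{\pi_H}[w;\tau]$ is the same for all $\tau\in\mathcal T$. Let $\tau_{\rm pass}$ and $\tau_{\rm fail}$ be the times of the first pass and the first failure.

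**Proposition 2.** *Let $\mathcal T$ consist of all $\tau\le\tau_{\rm pass}\wedge2$, and suppose $p\Delta\le c_H$. Then $B^\star(\Pi_{\rm all},\mathcal T)=\Delta$, while every neutral contract has budget at least $c_H$.*

Proof in Appendix A. The ratio $c_H/\Delta$ is unbounded as $c_L\uparrow c_H$. An optimal contract must therefore sometimes leave the provider exposed to the exit rule.

## 4 Anytime Contracts Against Many Routers

**The budget for an arbitrary family.** Let $Q^\tau_\pi$ be the law of $s_{1:\tau}$ under $\pi$. For a finitely supported probability $\lambda$ on $\Pi\times\mathcal T$, put
$$Q^\lambda=\sum\lambda_{\pi,\tau}Q^\tau_\pi,\qquad Q_H^\lambda=\sum\lambda_{\pi,\tau}Q^\tau_{\pi_H},\qquad \Gamma_\lambda=\sum\lambda_{\pi,\tau}\big(U_\pi[0;\tau]-U_{\pi_H}[0;\tau]\big).$$

**Theorem 1.** *For every $\Pi$ and $\mathcal T$,*
$$B^\star(\Pi,\mathcal T)=\sup_\lambda\left(\frac{\Gamma_\lambda}{d_{\rm TV}(Q^\lambda,Q^\lambda_H)}\right)^+ ,$$
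*where $(z/0)^+$ is $\infty$ for $z>0$ and $0$ otherwise. If this value is finite, some contract attains it.*

Proof in Appendix B.1. With a single alternative, $dQ^\lambda/dQ_H^\lambda=M$ for every $\lambda$. The distance is then linear in $\lambda$, point masses suffice, and the test $\mathbb 1\{M\le1\}$ attains all the distances at once. This recovers [1, Thm. 1]. With several alternatives the best test depends on $\lambda$, and the formula no longer supplies a contract.

**The recursion.** Fix a switching-closed $\Pi$, an exit clause with horizon $T$, and a candidate budget $B\ge0$. We define an $\mathcal F_t$-measurable *floor* $a_t$, *ceiling* $b_t$ and *exposure* $\delta_t$, starting from $(a_T,b_T,\delta_T)=(0,B,0)$.

For $t=T-1,\dots,0$, let $K_t$ be the set of $\mathcal F_{t+1}$-measurable $f$ with $a_{t+1}\le f\le b_{t+1}$ such that, off $N_t$,
$$\mathbb E_t\big[(1-L^\pi_{t+1})f\big]-\mathbb E_t\big[(1-L^\pi_{t+1})^+\delta_{t+1}\big]\ \ge\ d^\pi_{t+1}\qquad\text{for all }\pi\in\Pi. \tag{1}$$
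If $K_t$ is empty, the recursion *fails*. Otherwise $K_t$ has elements $\underline f_t$ and $\overline f_t$ that minimize and maximize $\mathbb E_tf$ (Lemma 3). Put
$$\underline y_t=\mathbb E_t\underline f_t-\kappa_{t+1},\qquad \overline y_t=\mathbb E_t\overline f_t-\kappa_{t+1},$$
and
$$(a_t,b_t,\delta_t)=\begin{cases}(0,\ B,\ 0)&\text{on }N_t,\\ \big(\underline y_t,\ \overline y_t,\ \mathbb E_t\delta_{t+1}\big)&\text{on }C_t,\\ \big((\underline y_t)^+,\ (\overline y_t)^+,\ \mathbb E_t\delta_{t+1}+(-\overline y_t)^+\big)&\text{on }O_t.\end{cases}\tag{2}$$
The recursion *succeeds* if $K_{T-1},\dots,K_0$ are all nonempty.

**The account contract.** Choose an opening balance $X_0\in[a_0,b_0]$. Given $X_t\in[a_t,b_t]$, let $Y_t=\min\{X_t,\overline y_t\}$ and
$$X_{t+1}=(1-\theta_t)\underline f_t+\theta_t\overline f_t,\qquad \theta_t=\frac{Y_t-\underline y_t}{\overline y_t-\underline y_t}. \tag{3}$$
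We take $\theta_t=0$ on $N_t$ and wherever the denominator vanishes. On exit at time $t$ the client pays the balance, $w_t=X_t$. On $C_t$, where exit cannot occur, set $w_t=0$.

**Theorem 2 (Main result).** *Let $\Pi$ be switching-closed, for example $\Pi=\Pi_{\rm all}$. Let $\mathcal T$ be the class of an exit clause with horizon $T$, and let $B\ge0$.*

1. *Some contract with budget at most $B$ implements $\pi_H$ if and only if the recursion succeeds at $B$.*
2. *In that case every account contract $w$ implements $\pi_H$ with budget at most $B$, and $X_0-\delta_0\le U_{\pi_H}[w;\tau]\le X_0$ for all $\tau\in\mathcal T$.*
3. *For every implementing contract $w'$ with budget at most $B$, there is an $X_0\in[a_0,b_0]$ with*
$$\inf_{\tau\in\mathcal T}U_{\pi_H}[w';\tau]\le X_0-\delta_0\le X_0\le\sup_{\tau\in\mathcal T}U_{\pi_H}[w';\tau].$$

*Hence $B^\star(\Pi,\mathcal T)$, when finite, is the least $B$ at which the recursion succeeds, and the account contracts at that $B$ are budget-optimal.*

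Proof in Appendix B.3. Whatever the exit rule, the provider's continuation value stays in $[X_t-\delta_t,X_t]$. New exposure arises only where the client may leave and even the best continuation is loss-making, because a nonnegative exit payment cannot match a loss. By part 3, account contracts remain optimal if one also imposes a participation constraint or a cap on the provider's expected profit.

The theorem also determines budgets without a horizon, provided that exit dates recur. To *truncate* a clause at $T$, replace $N_T$ by the whole space.

**Corollary 1.** *Let $\Pi$ be switching-closed, and consider an exit clause with $C_T=\emptyset$ for infinitely many $T$. Some contract with budget at most $B$ implements $\pi_H$ if and only if the recursion succeeds at $B$ for the truncation at every such $T$.*

Against all routers, the extra cost of the right to exit is controlled by the cheapest model.

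**Proposition 3.** *For every target, with $c_{\min}=\min_g c_g$,*
$$B^\star(\Pi_{\rm all},\{T\})\le B^\star(\Pi_{\rm all},\mathcal T_T)\le B^\star(\Pi_{\rm all},\{T\})+(T-1)c_{\min}.$$
*The factor $T-1$ cannot be reduced.*

Proofs in Appendix B.4.

**Statistical interpretation.** The likelihood-ratio test with threshold one, which is the contract in [1], reappears as the client's worst exit rule. After a signal with $L^\pi_{t+1}\le1$, that rule proceeds in the way least favorable to the provider. After any other signal, it proceeds in the most favorable way. This produces the second term of (1). In the stationary case the contract itself blends a strict test with a lenient one at each step (Proposition 4).

### 4.1 Computing the Contract

Suppose that signals and prompts range over finite sets. Suppose also that the target's routing rule and the exit clause depend on the signal history only through a state, which includes the time and is updated deterministically by each signal. Let $n$ be the number of reachable states. Let $R$ be the number of distinct (signal law, cost) pairs obtained by assigning a model to each prompt. If signal laws do not depend on the prompt, one may take $R=|\mathcal G|$.

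**Theorem 3.** *For $\Pi_{\rm all}$ and a clause with finite horizon, a budget can be checked by solving at most $2n$ linear programs, each with $|\mathcal S|$ variables and $R+2|\mathcal S|$ constraints. Finiteness of $B^\star$ can be decided with $n$ programs of this size. If $B^\star<\infty$, an implementing contract with budget at most $B^\star+\varepsilon$ can be found with $O(n\log(2+B^\star/\varepsilon))$ programs.*

Proof in Appendix C. For a stationary target and $\mathcal T_T$, the state is just the time, so $n=O(T)$. The count-based algorithm of [1] uses $O(T^{|\mathcal S|})$ states for a single alternative.

## 5 Stationary Services

A *rule* $r$ assigns a distribution over models to each prompt. It induces a signal law $P_r$ and an expected cost $c_r$. In this section $\Pi=\Pi_{\rm all}$, and the target applies the same rule at every step, with signal law $P_H$ and cost $c$. Put $L_r=dP_r/dP_H$. The one-step incentive schemes form the set
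$$K=\{f\in L^\infty(P_H):\ \mathbb E[(1-L_r)f]\ge c-c_r\ \text{ for every rule }r\}.$$
We assume that $K\neq\emptyset$ and that some rule costs less than $c$. Then $K$ is invariant under adding constants and contains no constant function.

Write $B_T=B^\star(\Pi_{\rm all},\mathcal T_T)$. Thus $B_1>0$ is the least $W$ for which some $f\in K$ satisfies $0\le f\le W$. For $W\ge B_1$, define the least expected bonus and the least expected deduction,
$$\rho(W)=\min_{f\in K,\ 0\le f\le W}\mathbb Ef,\qquad \sigma(W)=\min_{f\in K,\ 0\le f\le W}\mathbb E[W-f].$$
Put $\gamma(W)=\sigma(W)+\max\{\rho(W),c\}$. These three functions are nonincreasing, and we denote their limits by $\rho_\infty,\sigma_\infty,\gamma_\infty$.

**Theorem 4.** *Start from $(a_T,b_T)=(0,B)$ and write $W_t=b_t-a_t$. For $t=T-1,\dots,1$, as long as $W_{t+1}\ge B_1$, set*
$$a_t=\big(a_{t+1}+\rho(W_{t+1})-c\big)^+,\qquad b_t=\big(b_{t+1}-\sigma(W_{t+1})-c\big)^+ .$$
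*Then $B\ge B_T$ if and only if $W_t\ge B_1$ for $t=T,\dots,1$, and in that case the exposure is zero throughout. Moreover, for every $W\ge B_1$,*
$$B_1+(T-1)\gamma_\infty\ \le\ B_T\ \le\ W+(T-1)\gamma(W). \tag{4}$$

Proof in Appendix D.1. The two schemes blended in (3) are the optimizers for $\rho(W_{t+1})$ and $\sigma(W_{t+1})$, shifted by $a_{t+1}$. They have Neyman–Pearson form.

**Proposition 4.** *Suppose that signal laws do not depend on the prompt, that the target serves a model strictly costlier than all others, and that $W>B_1$. Each optimizer equals $W$ where some mixture of the other models' likelihood ratios is below a threshold, and equals $0$ where that mixture is above it. The threshold is less than one for $\rho(W)$ and greater than one for $\sigma(W)$.*

**Pass/fail signals.** Here the recursion can be solved exactly. This includes the two kinds of client that motivate [1]: those who leave once a task is solved, and those who leave after a failure.

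**Proposition 5.** *In the Bernoulli setting, the minimum budgets against all routers are as follows.*

| Class of exit rules | Minimum budget |
|---|---|
| all $\tau\le T$ | $T\Delta+(T-1)(c_H-p\Delta)^+$ |
| all $\tau\le\tau_{\rm pass}\wedge T$ | $\Delta+(T-1)(p\Delta-c_H)^+$ |
| all $\tau\le\tau_{\rm fail}\wedge T$ | $\Delta+(T-1)\big((1-p)\Delta+c_H\big)$ |
| all $\tau\le\tau_{\rm pass}$ | $\Delta$ if $p\Delta\le c_H$, and $\infty$ otherwise |
| all $\tau\le\tau_{\rm fail}$ | $\infty$ |

*An optimal contract for the first row is*
$$w_t=\Delta\sum_{i\le t}s_i+(t-1)(c_H-p\Delta)^++(T-t)(p\Delta-c_H)^+ .$$

**The price of switching.** We can now compare $B_T$ with the two-action budget of [1].

**Proposition 6.** *Consider two models with distinct prompt-independent signal laws, costs $c_H>c_L$, and one-step likelihood ratio $L=dP_L/dP_H$. Let $\pi_H$ and $\pi_L$ always serve the respective model. Then $B^\star(\{\pi_L\},\mathcal T_T)=c_HT+O(\log T)$, and*
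$$\lim_{T\to\infty}\frac{B_T}{T}=\frac{c_H-c_L}{\operatorname{ess\,sup}L-1}+\max\Big\{c_H,\ \frac{c_H-c_L}{1-\operatorname{ess\,inf}L}\Big\}.$$

Proofs of Propositions 4–6 are in Appendix D.2. Deterring every router is thus free to first order exactly when $L$ is unbounded and $\operatorname{ess\,inf}L\le c_L/c_H$. Gaussian scores with a shifted mean are an example. For the pass/fail calibration $(p,q,c_H,c_L)=(0.61,0.50,27.03,8.05)$ used in [1], the ratio of the two budgets tends to $\Delta/c_H\approx6.4$.

**One contract for all horizons.** By (4), no bounded contract works for all bounded exit rules. We therefore let the payment cap grow with time.

**Theorem 5.** *There is a contract, with each $w_t$ bounded, that implements $\pi_H$ against all routers under all bounded stopping times if and only if $\rho_\infty\le c$.*

Proof in Appendix D.3. In the Bernoulli setting, $\rho_\infty>c$ is equivalent to $pc_L<qc_H$. Under this same condition, [1, Prop. 1] shows that paying per success fails. Theorem 5 shows that against a switching provider every contract fails, however fast its caps grow.

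## 6 Conclusion & limitations

The minimum-budget anytime contract can be found exactly without restricting the provider to two policies. The fixed prize is replaced by a balance kept between a floor and a ceiling, and the unknown exit rule adds one further state variable.

Theorem 2 requires a switching-closed family and an exit clause. For other classes, such as stopping times with bounded mean, we have only the variational formula of Theorem 1. The open-ended contracts of Corollary 1 are obtained by compactness. As in [1, Thm. 1], the provider is risk-neutral, laws and costs are known, and ties favor the target.

---

# Supplementary Materials

## A Implications of switching

**Proof of Proposition 1.** Take $\tau\equiv2$. Suppose $w(s,1)\le w(s,0)$ for some first signal $s$. Serving $L$ at step 2 after $s$ then saves cost without lowering expected pay.

Otherwise, for both values of $s$, the payment $w(s,1)$ is the larger of the two values and $w(s,0)$ is the smaller. Pay then ignores the first signal, so serving $L$ at step 1 is strictly profitable. ∎

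**Proof of Proposition 2.** The class has two rules, $\tau\equiv1$ and $\tau_{\rm pass}\wedge2$. The first forces $w(1)-w(0)\ge\Delta$, so $B^\star\ge\Delta$.

Now pay $\Delta$ if the last signal is a pass, and $0$ otherwise. At a final step the provider is indifferent between the models. Under $\tau_{\rm pass}\wedge2$, a first pass is worth $\Delta$ and a first failure is worth $p\Delta-c_H\le0$. Hence $H$ is also optimal at step 1, and $B^\star=\Delta$.

Equal utility under the two rules means $p\,w(0,1)+(1-p)\,w(0,0)=w(0)+c_H$. This forces a budget of at least $c_H$. ∎

## B Anytime Contracts Against Many Routers

### B.1 Proof of Theorem 1

Let $\mu$ be the probability on $\mathcal S^+$ whose restriction to $\mathcal S^t$ is $2^{-t}$ times the $\mathbb P$-law of $s_{1:t}$. Then $Q^\tau_\pi$ has $\mu$-density $2^t\,\mathbb 1\{\tau=t\}M_t^\pi$ on $\mathcal S^t$. The set $\mathcal W_B=\{w\in L^\infty(\mu):0\le w\le B\}$ is convex, and weak\* compact by the Banach–Alaoglu theorem. For $j=(\pi,\tau)$, the slack
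$$\Phi_j(w)=U_{\pi_H}[w;\tau]-U_\pi[w;\tau]$$
is affine and weak\* continuous. By the definition of total variation,
$$\max_{w\in\mathcal W_B}\sum_j\lambda_j\Phi_j(w)=B\,d_{\rm TV}(Q^\lambda,Q_H^\lambda)-\Gamma_\lambda. \tag{5}$$
If some $w\in\mathcal W_B$ has all slacks nonnegative, then (5) is nonnegative for every $\lambda$.

Suppose no such $w$ exists. By compactness, some finite set $J$ of constraints is already infeasible. The compact convex set $\{(\Phi_j(w))_{j\in J}:w\in\mathcal W_B\}$ is then disjoint from $\mathbb R^J_{\ge0}$. Strict separation gives a probability vector $\lambda$ on $J$ for which (5) is negative.

Thus budget $B$ is feasible exactly when $B\,d_{\rm TV}(Q^\lambda,Q_H^\lambda)\ge\Gamma_\lambda$ for all $\lambda$. This proves both the formula and attainment. ∎

### B.2 Three lemmas

A rule is a kernel $r(g\mid x)$. Its signal law is $P_r=\int\sum_g r(g\mid x)\,\nu(\cdot\mid x,g)\,D(dx)$, and its cost is $c_r=\int\sum_g r(g\mid x)\,c_g\,D(dx)$.

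**Lemma 1.** *Given the signal history, the next signal law and expected cost of any router are those of a rule. The family $\Pi_{\rm all}$ is switching-closed.*

*Proof.* Take a measurable version of $r_t^\pi(g\mid h,x)=\mathbb P_\pi(g_t=g\mid s_{1:t-1}=h,\ x_t=x)$. The prompt $x_t$ is independent of the past, and $s_t$ is drawn from $\nu(\cdot\mid x_t,g_t)$. So, given $h$, the signal law and expected cost are those of the rule $r_t^\pi(\cdot\mid h,\cdot)$.

Conversely, every measurable assignment of rules to histories is a router. Use $r^\pi_t$ at step $t$ on $A\cap\{M_{t-1}^\pi>0\}$, and use $r_i^{\pi_H}$ in all other cases. This router has the required pairs $(L_i,d_i)$. ∎

For $\tau\le T$ and a contract with $w_1,\dots,w_T$ bounded, define the continuation values and one-step slacks
$$V^\tau_t=\mathbb E_t\Big[w_\tau-\sum_{i=t+1}^\tau\kappa_i\Big]\quad\text{on }\{\tau\ge t\},$$
$$G_t^{\pi,\tau}=\mathbb E_t\big[(1-L^\pi_{t+1})V^\tau_{t+1}\big]-d^\pi_{t+1}\quad\text{on }\{\tau>t\}.$$

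**Lemma 2 (One-step deviations).** *Let $\Pi$ be switching-closed. Then $U_{\pi_H}[w;\tau]\ge U_\pi[w;\tau]$ for all $\pi\in\Pi$ if and only if $G_t^{\pi,\tau}\ge0$ on $\{\tau>t\}$ for all $\pi\in\Pi$ and $t<T$.*

*Proof.* Since $\{\tau\ge i\}\in\mathcal F_{i-1}$, we have $U_\pi[w;\tau]=\mathbb E_\pi[w_\tau-\sum_{i\le\tau}\kappa_i^\pi]$. In particular $V_0^\tau=U_{\pi_H}[w;\tau]$. Also $V^\tau_\tau=w_\tau$, so telescoping gives
$$U_\pi[w;\tau]-V_0^\tau=\sum_{t<T}\mathbb E_\pi\big[\mathbb 1\{\tau>t\}\,(V^\tau_{t+1}-V^\tau_t-\kappa^\pi_{t+1})\big].$$
On $\{\tau>t\}$ we have $V_t^\tau=\mathbb E_tV_{t+1}^\tau-\kappa_{t+1}$. The conditional mean of $V^\tau_{t+1}$ under $\pi$ is $\mathbb E_t[L^\pi_{t+1}V^\tau_{t+1}]$. Hence
$$U_{\pi_H}[w;\tau]-U_\pi[w;\tau]=\sum_{t<T}\mathbb E\big[M_t^\pi\,\mathbb 1\{\tau>t\}\,G_t^{\pi,\tau}\big]. \tag{6}$$
This proves sufficiency.

For necessity, let $A=\{\tau>t,\ G_t^{\pi,\tau}<0\}$. Apply (6) to the router that copies $\pi$ only at step $t+1$ on $A$. The right side becomes $\mathbb E[\mathbb 1_AG_t^{\pi,\tau}]$, so $\mathbb P(A)=0$. ∎

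We will use one consequence several times. By optional sampling,
$$\text{if } w_t-\textstyle\sum_{i\le t}\kappa_i\ \ (1\le t\le T)\text{ is a martingale, then }V^\tau_t=w_t\text{ on }\{\tau\ge t\}\text{ for }t\ge1. \tag{7}$$

**Lemma 3.** *The set $K_t$ is closed under convex combinations with $\mathcal F_t$-measurable weights. If it is nonempty, it contains $\underline f_t,\overline f_t$ with $\mathbb E_t\underline f_t\le\mathbb E_tf\le\mathbb E_t\overline f_t$ for all $f\in K_t$. The variables in (2) are bounded and satisfy $a_t\le b_t\le B$ and $\delta_t\ge0$, with $a_t\ge0$ off $C_t$.*

*Proof.* Argue by backward induction, assuming the last assertion at time $t+1$. The first assertion holds because $\mathcal F_t$-measurable weights factor out of $\mathbb E_t$.

Constraint (1) is equivalent to its integrated versions over all $\mathcal F_t$-events disjoint from $N_t$. Each of these is weak\* closed, because $L^\pi_{t+1}$ is integrable. Hence $K_t$ is weak\* compact, and $\mathbb Ef$ has a minimizer $\underline f_t$ on it.

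Suppose that for some $f\in K_t$ the event $A=\{\mathbb E_tf<\mathbb E_t\underline f_t\}$ has positive probability. Then $\mathbb 1_Af+\mathbb 1_{A^c}\underline f_t\in K_t$ has a smaller mean, a contradiction. The maximizer is handled in the same way.

The last assertion at time $t$ follows from (2), since $\underline y_t\le\overline y_t\le B$. ∎

### B.3 Proof of Theorem 2

Within a step we abbreviate $L=L_{t+1}^\pi$ and $d=d^\pi_{t+1}$. Steps 1–3 assume that the recursion succeeds and prove part 2. Steps 4–5 prove the converse and part 3.

**Step 1: the account contract is well defined.** Suppose $X_t\in[a_t,b_t]$. Off $N_t$ we have $X_t\ge a_t\ge\underline y_t$, so $Y_t\in[\underline y_t,\overline y_t]$ and $\theta_t\in[0,1]$. By Lemma 3, $X_{t+1}\in K_t$, and in particular $X_{t+1}\in[a_{t+1},b_{t+1}]$. All payments therefore lie in $[0,B]$, after a change on null sets that affects no router.

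Off $N_t$ we also have
$$\mathbb E_tX_{t+1}-\kappa_{t+1}=Y_t\le X_t,\qquad Y_t-\mathbb E_t\delta_{t+1}=X_t-\delta_t. \tag{8}$$
The first relation follows from (3). For the second there are two cases.

- On $C_t$ and on $O_t\cap\{\overline y_t\ge0\}$, we have $X_t\le b_t=\overline y_t$. So $Y_t=X_t$, and $\delta_t=\mathbb E_t\delta_{t+1}$.
- On $O_t\cap\{\overline y_t<0\}$, we have $X_t=0$, $Y_t=\overline y_t$ and $\delta_t=\mathbb E_t\delta_{t+1}-\overline y_t$.

**Step 2: values stay within the exposure.** We claim that for every $\tau\in\mathcal T$,
$$X_t-\delta_t\le V_t^\tau\le X_t\qquad\text{on }\{\tau\ge t\}. \tag{9}$$
On $\{\tau=t\}$ we have $V_t^\tau=X_t$, which also settles $t=T$. The event $\{\tau>t\}$ is disjoint from $N_t$. On it, (9) at time $t+1$ gives
$$V^\tau_t=\mathbb E_tV^\tau_{t+1}-\kappa_{t+1}\in[\,Y_t-\mathbb E_t\delta_{t+1},\ Y_t\,].$$
By (8), this interval lies in $[X_t-\delta_t,X_t]$. Backward induction proves (9).

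**Step 3: incentives.** On $\{\tau>t\}$, inequality (9) gives
$$(1-L)V^\tau_{t+1}\ge(1-L)X_{t+1}-(1-L)^+\delta_{t+1}.$$
Since $X_{t+1}$ satisfies (1), we obtain $G_t^{\pi,\tau}\ge0$. By Lemma 2, the contract implements $\pi_H$. Together with (9) at $t=0$, this proves part 2.

**Step 4: a constraint on every implementing contract.** Now let $w$ be any implementing contract with $0\le w\le B$. Define its lower envelope backward from $\ell_T=w_T$ by
$$\ell_t=\begin{cases}w_t&\text{on }N_t,\\ \mathbb E_t\ell_{t+1}-\kappa_{t+1}&\text{on }C_t,\\ \min\{w_t,\ \mathbb E_t\ell_{t+1}-\kappa_{t+1}\}&\text{on }O_t.\end{cases}$$
Define the upper envelope $u_t$ in the same way, with $\max$ in place of $\min$.

For $j\ge1$, let $\eta_j$ be the first $i\ge j$ at which $C_i$ does not occur and $\ell_i=w_i$. On $\{\eta_j>j\}$ we have $\eta_j=\eta_{j+1}$ and $\ell_j=\mathbb E_j\ell_{j+1}-\kappa_{j+1}$. Backward induction therefore gives
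$$\ell_j=\mathbb E_j\Big[w_{\eta_j}-\sum_{i=j+1}^{\eta_j}\kappa_i\Big].$$
Define $\eta'_j$ likewise from $u$. It satisfies the same identity with $u_j$.

Fix $\pi\in\Pi$ and $t<T$, and define a stopping time $\tau$ as follows.

- On $N_t$, stop at the first $i$ for which $N_i$ occurs.
- Off $N_t$, let $\tau=\eta_{t+1}$ if $L\le1$, and $\tau=\eta'_{t+1}$ if $L>1$.

This rule never stops on $C_i$ and has always stopped on $N_i$, so $\tau\in\mathcal T$. The event $\{\tau>t\}$ is the complement of $N_t$. On it, $V_{t+1}^\tau$ equals $\ell_{t+1}$ where $L\le1$, and equals $u_{t+1}$ where $L>1$. Lemma 2 yields
$$\mathbb E_t\big[(1-L)^+\ell_{t+1}-(L-1)^+u_{t+1}\big]\ge d\qquad\text{off }N_t. \tag{10}$$

**Step 5: the envelopes contain one of the recursion's intervals.** We show by backward induction that the recursion reaches time $t$, and that there is an $\mathcal F_t$-measurable $Z_t$ with
$$a_t\le Z_t\le b_t,\qquad \ell_t\le Z_t-\delta_t,\qquad Z_t\le u_t. \tag{11}$$
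At time $T$, take $Z_T=w_T$. Suppose (11) holds at time $t+1$. Then
$$(1-L)Z_{t+1}-(1-L)^+\delta_{t+1}=(1-L)^+(Z_{t+1}-\delta_{t+1})-(L-1)^+Z_{t+1}\ \ge\ (1-L)^+\ell_{t+1}-(L-1)^+u_{t+1}.$$
By (10), $Z_{t+1}\in K_t$. So $K_t$ is nonempty.

Put $z=\mathbb E_tZ_{t+1}-\kappa_{t+1}$. Lemma 3 and the induction hypothesis give
$$\underline y_t\le z\le\overline y_t,\qquad \mathbb E_t\ell_{t+1}-\kappa_{t+1}\le z-\mathbb E_t\delta_{t+1},\qquad z\le\mathbb E_tu_{t+1}-\kappa_{t+1}.$$
Take $Z_t=w_t$ on $N_t$ and $Z_t=z$ on $C_t$. In both cases (11) is immediate.

On $O_t$, take $Z_t=z^+$. Then $a_t\le Z_t\le b_t$. Since $w_t\ge0$, we have $u_t\ge\max\{w_t,z\}\ge z^+$. Finally, $z\le\overline y_t$ gives
$$\ell_t\le z-\mathbb E_t\delta_{t+1}=z^+-(-z)^+-\mathbb E_t\delta_{t+1}\le z^+-(-\overline y_t)^+-\mathbb E_t\delta_{t+1}=Z_t-\delta_t .$$
This completes the induction and proves part 1.

The rules $\eta_1$ and $\eta_1'$ lie in $\mathcal T$, with $\ell_0=U_{\pi_H}[w;\eta_1]$ and $u_0=U_{\pi_H}[w;\eta'_1]$. Taking $X_0=Z_0$ in (11) proves part 3. When $B^\star<\infty$, a least feasible budget exists by Theorem 1. ∎

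### B.4 Open-ended clauses and the cost of exit

**Proof of Corollary 1.** If $C_T=\emptyset$, the truncated clause has class $\mathcal T\cap\mathcal T_T$. Necessity thus follows from Theorem 2.

Conversely, suppose that the recursion succeeds at every such $T$. The sets of contracts in $\mathcal W_B$ that implement $\pi_H$ for $\mathcal T\cap\mathcal T_T$ are nonempty, weak\* compact and decreasing in $T$. Let $w$ belong to all of them.

For $\tau\in\mathcal T$ and each such $T$, we have $\tau\wedge T\in\mathcal T\cap\mathcal T_T$. For every $\pi\in\Pi\cup\{\pi_H\}$,
$$\big|U_\pi[w;\tau]-U_\pi[w;\tau\wedge T]\big|\le B\,\mathbb P_\pi(\tau>T)+\max_gc_g\cdot\mathbb E_\pi(\tau-T)^+\longrightarrow0 .$$
The incentive constraints therefore pass to $\tau$. ∎

**Proof of Proposition 3.** The first inequality holds because $\{T\}\subseteq\mathcal T_T$.

For the second, let $w$ implement $\pi_H$ for $\tau\equiv T$ with budget $B$, and let $V_t\le B$ be its continuation values. Apply Lemma 2 to the router that follows $\pi_H$ for $t$ steps and then serves a cheapest model. This gives $V_t\ge\mathbb E_t[L_{t+1}V_{t+1}]-c_{\min}$. Since $V_T\ge0$, induction yields $V_t\ge-(T-t)c_{\min}$.

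Hence $w'_t=V_t+(T-1)c_{\min}$ lies in $[0,B+(T-1)c_{\min}]$ for $1\le t\le T$. By (7), its one-step slacks under any $\tau\in\mathcal T_T$ equal those of $w$ under $T$. So $w'$ implements $\pi_H$ for $\mathcal T_T$.

For tightness, use the Bernoulli setting. Paying $\Delta$ per pass shows that $B^\star(\Pi_{\rm all},\{T\})\le T\Delta$. By Proposition 5, the difference between the two budgets is at least $(T-1)(c_H-p\Delta)$. This tends to $(T-1)c_L$ as $q\to0$. ∎

## C Computing Contracts

**Proof of Theorem 3.** Consider a reachable state outside $N_t$, with next-signal probabilities $P(s)$ and cost $\kappa$. By backward induction, the triples $(a(s),b(s),\delta(s))$ of its successors depend only on their states. By Lemma 1, constraint (1) becomes
$$\sum_s\big(P(s)-P_r(s)\big)f(s)-\sum_s\big(P(s)-P_r(s)\big)^+\delta(s)\ge\kappa-c_r\qquad\text{for all rules }r.$$
The slack is concave in $(P_r,c_r)$, and these pairs lie in the convex hull of the $R$ listed pairs. So $R$ constraints suffice. Adding the bounds $a(s)\le f(s)\le b(s)$ gives two linear programs, one for $\underline f_t$ and one for $\overline f_t$.

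Next, $B^\star<\infty$ exactly when, at every such state, these $R$ constraints with $\delta=0$ and no bounds have a solution. For necessity, apply Lemma 2 to the rule that stops only when it must. For sufficiency, let $f_i$ be a solution for the state at time $i-1$, evaluated at $s_i$, with $f_i=0$ on $N_{i-1}$. Take
$$w_t=A+\sum_{i\le t}\big(f_i-\mathbb E_{i-1}f_i+\kappa_i\big),$$
where the constant $A$ is large enough to make $w\ge0$. This contract implements $\pi_H$ by (7) and Lemma 2.

By Theorem 2, success of the recursion is monotone in $B$. Doubling from $\varepsilon$ and then bisecting takes $O(\log(2+B^\star/\varepsilon))$ checks. ∎

## D Stationary Services

### D.1 Proof of Theorem 4

For bounded $\mathcal F_{t+1}$-measurable $f$,
$$\mathbb E_t[(1-L^\pi_{t+1})f]\ge d_{t+1}^\pi\ \text{ for all }\pi\quad\iff\quad f(h,\cdot)\in K\ \text{ for almost every history }h. \tag{12}$$
The implication from right to left follows from Lemma 1. For the other direction, choose countably many rules whose pairs $(L_r,c_r)$ are dense among all such pairs in the separable space $L^1(P_H)\times\mathbb R$. Apply the left side to the routers that deviate to one of these rules at step $t+1$. Outside one null set, $f(h,\cdot)$ satisfies all the resulting constraints, and by density it lies in $K$.

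**The recursion.** Suppose that $a_{t+1}$ and $b_{t+1}$ are constants and $\delta_{t+1}=0$. By (12) and translation invariance, $K_t\ne\emptyset$ if and only if $W_{t+1}\ge B_1$. In that case
$$\underline y_t=a_{t+1}+\rho(W_{t+1})-c,\qquad \overline y_t=b_{t+1}-\sigma(W_{t+1})-c .$$
For $1\le t<T$ exit is optional, so (2) gives the stated update, with $\delta_t=(-\overline y_t)^+$.

If $\delta_t>0$, then $a_t=b_t=0$. The only candidate for $K_{t-1}$ is then $f=0$, which violates (1) for a cheaper rule. So the recursion fails, in agreement with $W_t=0<B_1$. Otherwise the induction continues. Theorem 2 now gives the characterization.

**Lower bound.** Let $B$ be feasible. For $1\le t<T$ we have $b_t\ge W_t>0$, so $b_t\le b_{t+1}-\sigma_\infty-c$. Also $a_t\ge a_{t+1}+\rho_\infty-c$. Therefore
$$B_1\le W_1\le B-(T-1)(\sigma_\infty+\rho_\infty)\qquad\text{and}\qquad B_1\le b_1\le B-(T-1)(\sigma_\infty+c).$$
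Together these give the left side of (4).

**Upper bound.** Take $B=W+(T-1)\gamma(W)$. Whenever $W_{t+1}\ge W$, monotonicity gives
$$a_t\le a_{t+1}+(\rho(W)-c)^+,\qquad b_t\ge b_{t+1}-\sigma(W)-c .$$
So $W_t\ge W_{t+1}-\gamma(W)$. By induction, $W_t\ge W+(t-1)\gamma(W)\ge B_1$ for all $t\ge1$. ∎

### D.2 Proofs of Propositions 4–6

**Proof of Proposition 4.** Here $K$ is defined by the finitely many constraints $\mathbb E[(1-L_g)f]\ge c-c_g>0$, one for each other model. Scaling an optimal one-step contract by $W/B_1$ satisfies all of them strictly.

We use the Lagrange multiplier theorem [16, §8.3]. For a convex program with a finite value, finitely many inequality constraints and a strictly feasible point, there are nonnegative multipliers such that every optimizer also optimizes the Lagrangian.

An optimizer for $\rho(W)$ therefore minimizes
$$\mathbb E\Big[f\Big(1-\sum_g\lambda_g(1-L_g)\Big)\Big]\qquad\text{over }0\le f\le W .$$
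The sum $\Lambda=\sum_g\lambda_g$ is positive, since otherwise $f=0\notin K$. Hence $f=W$ where $\sum_g\lambda_gL_g/\Lambda<1-1/\Lambda$, and $f=0$ where the reverse strict inequality holds.

An optimizer for $\sigma(W)$ maximizes $\mathbb E[f(1+\sum_g\lambda'_g(1-L_g))]$. Here $\Lambda'=\sum_g\lambda'_g>0$ because the constant $W$ is not in $K$. The threshold is $1+1/\Lambda'$. ∎

**Proof of Proposition 5.** We have $K=\{f:f(1)-f(0)\ge\Delta\}$. So $B_1=\Delta$, $\rho(W)=p\Delta$ and $\sigma(W)=(1-p)\Delta$.

*First row.* The two sides of (4) coincide at $W=\Delta$ and give the stated value. The displayed contract is nonnegative, and this value is its maximum. Moreover, $w_t-c_Ht$ is a martingale and each pass adds $\Delta$. The contract thus implements $\pi_H$ by (7) and Lemma 2.

For the next two rows, (1) reads $f(1)-\delta(1)-f(0)\ge\Delta$, where $\delta(1)$ is the exposure after a pass.

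*Second row.* Only all-failure histories can continue, and a pass leads to $(0,B,0)$. Let $a_t$ be the floor along the all-failure path. Then $K_t\ne\emptyset$ if and only if $a_{t+1}+\Delta\le B$. For $t\ge1$ we get $a_t=(a_{t+1}+p\Delta-c_H)^+$, so $a_t=(T-t)(p\Delta-c_H)^+$. The recursion succeeds exactly when $B\ge\Delta+a_1$.

*Third row.* Only all-pass histories can continue, and a failure leads to $(0,B,0)$. While the exposure is zero, $K_t\neq\emptyset$ if and only if $b_{t+1}\ge\Delta$. For $t\ge1$ we get $b_t=(b_{t+1}-(1-p)\Delta-c_H)^+$. If the exposure becomes positive, then $b_t=0$ and the next step fails. The recursion therefore succeeds exactly when $B-(T-1)((1-p)\Delta+c_H)\ge\Delta$.

*Last two rows.* The times $\tau_{\rm pass}$ and $\tau_{\rm fail}$ are integrable under every router. Apply Corollary 1 to the second and third rows. ∎

**Proof of Proposition 6.** For nonnegative $f\in K$,
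$$c_H-c_L\le\mathbb E[(1-L)f]\le(1-\operatorname{ess\,inf}L)\,\mathbb Ef.$$
Multiples of $\mathbb 1\{L\le\operatorname{ess\,inf}L+\epsilon\}$ approach equality as $\epsilon\downarrow0$. Hence $\rho_\infty=(c_H-c_L)/(1-\operatorname{ess\,inf}L)$.

Apply the same argument to the deduction $W-f$, using multiples of $\mathbb 1\{L\ge z\}$ with $z\uparrow\operatorname{ess\,sup}L$. It gives $\sigma_\infty=(c_H-c_L)/(\operatorname{ess\,sup}L-1)$, read as $0$ when $L$ is unbounded. By (4), $B_T/T\to\gamma_\infty$, which is the stated limit.

For the two-action budget, let $M_m$ be the likelihood ratio of $\pi_L$ and put
$$e_m=\mathbb P(M_m>1)+\mathbb P_{\pi_L}(M_m\le1)=\mathbb E\min\{1,M_m\}\le\big(\mathbb E\sqrt L\big)^m .$$
Since $\mathbb E\sqrt L<1$, for large $T$ we can choose $m=O(\log T)$ with $m\le T$ and $Te_m\le1$. Write $v_\tau=d_{\rm TV}(Q^\tau_{\pi_L},Q^\tau_{\pi_H})$. By the one-alternative case of Theorem 1, the budget is the supremum over $\tau\in\mathcal T_T$ of
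$$\big(c_H\,\mathbb E\tau-c_L\,\mathbb E_{\pi_L}\tau\big)^+/\,v_\tau .$$

The stopped sequence determines $s_1$, so $v_\tau\ge v_1>0$. It also determines the event $\{\tau>m,\ M_m\le1\}$, so $v_\tau\ge\mathbb P(\tau>m)-e_m$. Hence $\mathbb E\tau\le m+1+Tv_\tau$, and every ratio is at most $c_HT+c_H(m+1)/v_1$.

Conversely, stop at $m$ if $M_m>1$, and at $T$ otherwise. Then $\mathbb E\tau\ge T-1$, $\mathbb E_{\pi_L}\tau\le m+1$ and $v_\tau\le1$. The ratio is at least $c_H(T-1)-c_L(m+1)$. ∎

### D.3 Proof of Theorem 5

Suppose $\rho_\infty\le c$. Choose nonnegative $f_i\in K$ with $\mathbb Ef_i\le c+2^{-i}$, and put
$$w_t=1+\sum_{i\le t}\big(f_i(s_i)-\mathbb Ef_i+c\big)\ \ge\ 0 .$$
Each $w_t$ is bounded, and $w_t-ct$ is a martingale. By (7) and (12), all one-step slacks are nonnegative under every bounded $\tau$. Lemma 2 shows that $w$ implements $\pi_H$.

Conversely, let $w$ be a contract as in the theorem, and fix $T\ge2$. Let $V_t$ be its continuation values for $\tau\equiv T$. By Lemma 2 and (12), $V_{t+1}(h,\cdot)\in K$ for almost every $h$. So if $V_{t+1}\ge y$ for a constant $y$, then $V_t\ge y+\rho_\infty-c$. Starting from $V_T\ge0$, we obtain
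$$V_1\ge(T-1)(\rho_\infty-c).$$

Take a rule $r$ with $c_r<c$, and let $v=\mathbb E(1-L_r)^+=\mathbb E(L_r-1)^+$. Consider the client who stops at time 1 if $L_r(s_1)\le1$, and at time $T$ otherwise. Lemma 2 at $t=0$ gives
$$0<c-c_r\le\mathbb E\big[(1-L_r)^+w_1-(L_r-1)^+V_1\big]\le v\,\big(\sup w_1-(T-1)(\rho_\infty-c)\big).$$
Thus $\sup w_1>(T-1)(\rho_\infty-c)$ for every $T\ge2$. Since $w_1$ is bounded, $\rho_\infty\le c$. ∎
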